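# ATTAINABLE UNIFORM BOUNDS FOR WEIGHTED POLYNOMIAL BASES IN DENSITY ESTIMATION BY ORTHOGONAL SERIES

Claude

*Autonomous unpublished manuscript*

## Summary

Mean square rates for orthogonal series density estimates under strong mixing have been derived from the condition $|\phi_j|\le C(j+1)^{-\gamma}$, which the Hermite functions satisfy with $\gamma=1/12$. We ask how small $\phi_j=p_j\sqrt w$ can be when the $p_j$ are the orthonormal polynomials of an arbitrary probability density $w$ with finite moments. For every such $w$ we prove that

$$\sum_{j\le q}\|\phi_j\|_\infty^2\ge c\,q^{4/3}\Big(\int|x|^qw\,dx\Big)^{-1/q},$$

with an absolute constant $c>0$. Hence $1/12$ is the best exponent among all weights with Gaussian or lighter tails. We also determine the attainable monotone bounds in two settings. For nondecreasing $A_j$, some weight on $[-1,1]$ has $\|\phi_j\|_\infty=O(A_j)$ if and only if $\sum A_j^{-6}<\infty$. For nonincreasing $A_j$, some weight yields an orthonormal basis of $L^2(\mathbb R)$ with $\|\phi_j\|_\infty\le A_j$ if and only if $\sum A_j^2=\infty$. In particular $\gamma=1/2$ is attained.

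*Key words and phrases:* Density estimation, orthogonal polynomials, Hermite functions, uniform bounds, Jacobi matrices, strong mixing.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations from a strictly stationary sequence with strong mixing numbers $\alpha(k)$ and a square integrable marginal density $f$. Given an orthonormal basis $\{\phi_j\}$, the series estimate of Čencov [5] and Schwartz [14] is

$$\hat f(x)=\sum_{j=0}^q\hat\theta_j\phi_j(x),\qquad \hat\theta_j=n^{-1}\sum_{i=1}^n\phi_j(X_i).\tag{1.1}$$

Write $M_j=\operatorname{ess\,sup}|\phi_j|$ and $S_q=\sum_{j=0}^qM_j^2$. Ahmad [1] analysed (1.1) with the covariance inequality of Ibragimov [8], which gives

$$\int\operatorname{Var}\hat f(x)\,dx\le\Big[1+8\sum_{k=1}^\infty\alpha(k)\Big]\frac{S_q}{n}.\tag{1.2}$$

His hypothesis on the basis is

$$M_j\le C(j+1)^{-\gamma},\qquad j=0,1,2,\dots,\tag{1.3}$$

with $0\le\gamma<1/2$, and his rates improve as $\gamma$ increases. His example on the whole line is the Hermite system, for which $\gamma=1/12$ (Szegő [15]; see also Walter [16]). This raises a question. *Which exponents, and more generally which bounds on $M_j$, can be obtained by changing the Gaussian weight?*

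By a *weight* we mean a probability density $w$ on $\mathbb R$ with all moments finite. Its orthonormal polynomials satisfy

$$xp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1},\qquad p_{-1}=0,\quad p_0=1,\quad a_j>0.\tag{1.4}$$

We call $\phi_j=p_j\sqrt w$, $j\ge0$, the *polynomial system* of $w$. It is orthonormal in $L^2(\mathbb R)$ but need not be complete.

The size of $M_j$ is well understood for regular weights. For $w$ proportional to $\exp(-|x|^\beta)$, $\beta>1$, Levin and Lubinsky [11] proved that

$$M_j\asymp (j+1)^{1/6-1/(2\beta)}.\tag{1.5}$$

Their book [12] gives corresponding results for large classes of smooth log-concave weights on finite and infinite intervals, and Krasikov [10] gives explicit bounds for Jacobi weights. The factor $j^{1/6}$ in (1.5) comes from an Airy-type peak near the extreme zeros, and its derivation uses the regularity of $w$. For general weights, the closest result known to me is an inequality of Máté, Nevai and Totik [13]. It implies $M_j\to\infty$ when $w$ is supported on $[-1,1]$ and positive almost everywhere there, but gives no rate.

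We show that, on average over $j$, no weight avoids the factor $j^{1/6}$. Put $\rho_q=(\int|x|^qw\,dx)^{1/q}$. Then for every weight and every $q\ge1$,

$$S_q\ge c\,q^{4/3}/\rho_q,\tag{1.6}$$

where $c>0$ is absolute. For comparison, functions spread evenly over an interval of length $\rho_q$ would give only the order $q/\rho_q$. No smoothness, positivity or condition on the support is assumed. On the other hand, if the tails of $w$ are unrestricted, complete polynomial systems can meet every nonincreasing bound that any orthonormal basis of $L^2(\mathbb R)$ can meet.

Section 2 proves (1.6) and a sharper form for bounded intervals. Section 3 constructs weights with prescribed bounds and obtains the two criteria stated in the Summary. Section 4 returns to the estimate (1.1). The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. Lower bounds for an arbitrary weight

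Let $x_j$ be the largest zero of $p_j$, so that $x_1<x_2<\cdots$. For $0\le m\le q$ put

$$S(m,q)=\sum_{j=m}^qM_j^2,\qquad T(m,q)=\sum_{j=m+1}^q\frac1{a_jM_{j-1}M_j}.$$

When $S(m,q)$ is finite, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{j=m+1}^qa_j^{-1/2}\Big)^2\le S(m,q)\,T(m,q).\tag{2.1}$$

Our lower bounds come from the following inequality. It says that small uniform norms force the largest zero to advance.

**THEOREM 2.1.** *For every weight and all $1\le m<q$ with $S(m,q)<\infty$,*

$$T(m,q)\le512\left\{1+\big[(x_q-x_m)S(m,q)\big]^{1/2}\right\}.\tag{2.2}$$

*Remark 2.1.* For the Hermite system and $q=2m$, both sides of (2.2) have order $m^{2/3}$.

PROOF OF THEOREM 2.1. Let $J$ be the symmetric tridiagonal matrix of (1.4), with coordinate vectors $e_0,e_1,\dots$. For $-1\le j<k$ let $J_{j,k}$ be its principal submatrix with indices $j<i<k$. Let $y_{j,k}$ be the largest eigenvalue of $J_{j,k}$, with $y_{j,j+1}=-\infty$. This eigenvalue increases when the index interval is enlarged, and $y_{-1,k}=x_k$. For $0\le j<k$ put

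$$s_{j,k}(z)=\frac{\det(z-J_{j,k})}{a_{j+1}\cdots a_k}.$$

As a function of $k$, this is the solution of the recurrence in (1.4) at $x=z$ with $s_{j,j}=0$ and $s_{j,j+1}=1/a_{j+1}$.

*Step 1. If $0\le j<k$ and $M_j,M_k$ are finite, there is a complex number $z$ with*

$$|s_{j,k}(z)|\le4\pi M_jM_k.\tag{2.3}$$

*If $j\ge1$, it can be chosen so that $|z-x_j|\le x_k-x_j$.*

For $\eta=\operatorname{Im}z>0$ let $u=(J_{-1,k}-z)^{-1}e_j$ and $G(z)=u_j$. Then $\operatorname{Im}G(z)=\eta\|u\|^2$, and Cramer's rule gives

$$G(z)=-p_j(z)s_{j,k}(z)/p_k(z).\tag{2.4}$$

By (1.4), the polynomial $(x-z)\sum_{i<k}u_ip_i(x)$ equals $p_j(x)$ plus a multiple of $p_k(x)$. Setting $x=z$ identifies the multiple. Therefore

$$\operatorname{Im}G(z)=\eta\int\Big|\phi_j(x)-\frac{p_j(z)}{p_k(z)}\phi_k(x)\Big|^2\frac{dx}{|x-z|^2}\le\pi\Big(M_j+M_k\Big|\frac{p_j(z)}{p_k(z)}\Big|\Big)^2.$$

Put $t=4\pi M_j^2$. If $G(z)=it$, this inequality gives $|p_j(z)/p_k(z)|\ge M_j/M_k$, and (2.3) follows from (2.4).

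It remains to locate a solution of $G(z)=it$. The rational function $B=(G-it)/(G+it)$ has modulus less than one in the upper half-plane and modulus one on the real axis. It is thus a nonconstant finite Blaschke product, and its zeros are the desired solutions. Along a real interval, $\arg B$ increases by twice the sum of the angles that the interval subtends at these zeros.

On $(x_k,\infty)$ the function $G$ increases from $-\infty$ to $0$. Hence $B(x_k)=1$, and $\arg B$ increases by exactly $\pi$ on this half-line.

For $j\ge1$ we also have $G(x_j)=0$. This is clear from (2.4) unless $p_k(x_j)=0$. In that case $s_{j,k}(x_j)=0$ as well, because $p_k(x_j)=a_{j+1}p_{j+1}(x_j)s_{j,k}(x_j)$ and $p_{j+1}(x_j)\ne0$. The numerator in (2.4) then has a double zero, while the zero of $p_k$ is simple.

Thus $B(x_j)=-1$, and $\arg B$ increases by at least $\pi$ on $[x_j,x_k]$. Consequently, at some zero $z$ of $B$, the interval $[x_j,x_k]$ subtends an angle at least as large as $[x_k,\infty)$ does. In the triangle with vertices $x_j,x_k,z$, this says that the angle at $z$ is at least the angle at $x_k$. Comparing the opposite sides gives $x_k-x_j\ge|z-x_j|$, which completes Step 1.

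Taking consecutive indices in (2.3), we obtain in particular

$$\frac1{a_jM_{j-1}M_j}\le4\pi,\qquad j\ge1.\tag{2.5}$$

In the next two steps write $\delta=x_q-x_m$, $\xi=x_m-\delta$ and $S=S(m,q)$, and let $m\le j_0<k_0\le q$.

*Step 2. If $y_{j_0,k_0}<\xi$, then $T(j_0,k_0)\le16\pi$.*

Let $j_0\le j<k\le k_0$. The zeros of $s_{j,k}$ are real and less than $\xi$, while the point $z$ of Step 1 has $\operatorname{Re}z\ge\xi$. Hence

$$0<s_{j,k}(\xi)\le|s_{j,k}(z)|\le4\pi M_jM_k.$$

Let the coordinates of $Y_i\in\mathbb R^2$ be two solutions of the recurrence at $x=\xi$, with constant Wronskian $a_i\det(Y_{i-1},Y_i)=1$. Then $\det(Y_j,Y_k)=s_{j,k}(\xi)$. The vectors $Q_i=Y_i/M_i$ therefore satisfy

$$0<\det(Q_j,Q_k)\le4\pi,\qquad j_0\le j<k\le k_0.$$

By positivity, $Q_{j_0},\dots,Q_{k_0}$ turn counterclockwise through a total angle less than $\pi$. So the triangles with vertices $0,Q_{i-1},Q_i$, together with their reflections in the origin, have disjoint interiors. Their total area is $T(j_0,k_0)$.

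Choose the pair $Q_j,Q_k$ with the largest determinant. By Cramer's rule, every $Q_i$ lies in the parallelogram $\{\lambda Q_j+\lambda'Q_k:|\lambda|,|\lambda'|\le1\}$. This parallelogram contains all the triangles and has area at most $16\pi$.

*Step 3. If $y_{j_0,k_0}\ge\xi$, then $\min\{T(m,j_0),T(k_0,q)\}\le128S\delta$.*

Let $m\le j\le j_0$ and $k_0\le k\le q$. All the numbers $y_{j,k}$ lie in $[\xi,x_q]$, an interval of length $2\delta$. Let $\psi^{j,k}$ be the positive unit eigenvector of $J_{j,k}$ for $y_{j,k}$, extended by zero. Then

$$(J-y_{j,k})\psi^{j,k}=\ell_{j,k}e_j+r_{j,k}e_k,\qquad \ell_{j,k}=a_{j+1}\psi^{j,k}_{j+1},\quad r_{j,k}=a_k\psi^{j,k}_{k-1}.\tag{2.6}$$

We need three facts about these boundary terms.

First, the function $F=\sum_i\psi_i^{j,k}\phi_i$ satisfies $\int F^2=1$ and $F^2\le S$. By (2.6), $|x-y_{j,k}|\,|F(x)|\le W$, where $W=\ell_{j,k}M_j+r_{j,k}M_k$. Hence $1\le\int\min(S,W^2/x^2)\,dx=4W\sqrt S$. With $\Delta=1/(8\sqrt S)$, this gives

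$$\max(\ell_{j,k}M_j,\ r_{j,k}M_k)\ge\Delta.\tag{2.7}$$

Second, $\ell_{j,k}$ decreases as $k$ increases. Indeed, $\psi^{j,k}_i=\ell_{j,k}s_{j,i}(y_{j,k})$ for $j<i<k$, so that

$$\ell_{j,k}^{-2}=\sum_{j<i<k}s_{j,i}(y_{j,k})^2.$$

Here $y_{j,k}$ increases with $k$ and lies to the right of the zeros of each $s_{j,i}$, where $s_{j,i}$ is positive and nondecreasing.

Third, the inner product of (2.6) with $\psi^{j,k+1}$ gives

$$(y_{j,k+1}-y_{j,k})\langle\psi^{j,k},\psi^{j,k+1}\rangle=r_{j,k}r_{j,k+1}/a_{k+1}.$$

The inner product lies in $(0,1]$. Arguing in the same way at the left end, we obtain

$$y_{j,k+1}-y_{j,k}\ge\frac{r_{j,k}r_{j,k+1}}{a_{k+1}},\qquad y_{j-1,k}-y_{j,k}\ge\frac{\ell_{j-1,k}\ell_{j,k}}{a_j}.\tag{2.8}$$

Suppose that $\ell_{j,k_0}M_j\ge\Delta$ for all $m\le j\le j_0$. Summing the second inequality in (2.8) gives $2\delta\ge\Delta^2T(m,j_0)$.

Otherwise $\ell_{j,k_0}M_j<\Delta$ for some such $j$. By monotonicity, $\ell_{j,k}M_j<\Delta$ for all $k_0\le k\le q$, and (2.7) gives $r_{j,k}M_k\ge\Delta$ for these $k$. Summing the first inequality in (2.8) gives $2\delta\ge\Delta^2T(k_0,q)$. This proves Step 3.

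*Step 4. Conclusion.* Suppose that $T(m,q)\ge32\pi$. By (2.5) we can choose $j_0$ and $k_0$ so that $T(m,j_0)$ and $T(k_0,q)$ both lie in $[4\pi,8\pi)$. Then $j_0<k_0$ and $T(j_0,k_0)>16\pi$. Step 2 shows that $y_{j_0,k_0}\ge\xi$, so Step 3 applies. We have proved that

$$T(m,q)\ge32\pi\quad\text{implies}\quad(x_q-x_m)S(m,q)\ge\pi/32.\tag{2.9}$$

For general $m<q$, use (2.5) to choose $m=m_0<\dots<m_K\le q$ with $32\pi\le T(m_{i-1},m_i)<36\pi$ and $T(m_K,q)<32\pi$. Apply (2.9) to each block. Since an index belongs to at most two blocks, the Cauchy–Schwarz inequality gives

$$K(\pi/32)^{1/2}\le\sum_{i=1}^K\big[(x_{m_i}-x_{m_{i-1}})S(m_{i-1},m_i)\big]^{1/2}\le(2S\delta)^{1/2}.$$

Thus $T(m,q)\le32\pi+36\pi K\le32\pi+288(\pi S\delta)^{1/2}$, which implies (2.2). QED.

The next theorem removes the zeros and the recurrence coefficients from the statement.

**THEOREM 2.2.** *There are absolute constants $c,C>0$ such that the following hold.*

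(a) *For every weight and every $q\ge1$, $\ S_q\ge c\,q^{4/3}/\rho_q$.*

(b) *For every weight vanishing outside $[-1,1]$,*

$$\sum_{q=0}^\infty\Big(\frac{q+1}{S_q}\Big)^3\le C,\tag{2.10}$$

*where terms with $S_q=\infty$ are read as zero.*

*Remark 2.2.* Suppose that $\int\exp(\epsilon|x|^\beta)w\,dx<\infty$ for some $\epsilon>0$ and $\beta>1$. Then $\rho_q=O(q^{1/\beta})$, so (a) gives $S_q\ge cq^{4/3-1/\beta}$. Hence (1.3) can hold only if

$$\gamma\le\frac1{2\beta}-\frac16.$$

By (1.5) this exponent is attained, and (a) has the exact order for the weights in (1.5). For $\beta=2$ we get the Hermite exponent $1/12$. For $\beta>3$, even the uniform boundedness assumption $\gamma=0$ is impossible.

PROOF OF THEOREM 2.2. (a) Write $\rho=\rho_q$ and assume $S_q<\infty$. At least half of the mass of $w$ lies in $[-2\rho,2\rho]$, so $M_0^2\ge1/(8\rho)$. This settles $q<6$.

For $q\ge6$ put $N=\lfloor q/6\rfloor$ and $g=(a_1\cdots a_N)^{1/N}$. Since $g^N$ is the least norm in $L^2(w)$ of a monic polynomial of degree $N$, we have $g\le\rho$.

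Let $x^*$ be a zero of $p_{N+1}$ of largest modulus, and put $X=|x^*|$. Let $P=\sum_{i\le N}\psi_ip_i$, where $\psi$ is a unit eigenvector of $J_{-1,N+1}$ for $x^*$. Then $\int P^2w=1$ and $\int xP^2w=x^*$. Moreover, $P$ is a multiple of $p_{N+1}(x)/(x-x^*)$ whose leading coefficient has modulus at most $g^{-N}$. Jensen's inequality, followed by a binomial expansion, gives

$$X^{4N}\le\int x^{4N}P^2w\,dx\le g^{-2N}\int x^{4N}(|x|+X)^{2N}w\,dx\le g^{-2N}\rho^{4N}(\rho+X)^{2N}.$$

Thus $gX^2\le\rho^2(\rho+X)$. If $X\ge\rho$, this yields $gX\le2\rho^2$. If $X<\rho$, the same bound follows from $g\le\rho$.

Now $x_N-x_1\le2X$. Use the inequality of arithmetic and geometric means and (2.1), and then bound $T(0,N)$ by (2.5) and Theorem 2.1. This gives

$$N^2/g\le S_NT(0,N)\le CS_N\{1+(XS_N)^{1/2}\}.$$

Multiplying by $g$ and using $g\le\rho$ and $g^2X\le2\rho^3$, we get

$$N^2\le C\{\rho S_N+(\rho S_N)^{3/2}\}.$$

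Hence $\rho S_N\ge cN^{4/3}$, and (a) follows.

(b) Here $a_j\le1$. Let $m=2^k$, $k\ge0$, and $\delta_k=x_{2m}-x_m$, so that $\sum\delta_k\le2$. By (2.1) and (2.2),

$$m^2\le512\,S_{2m}\{1+(\delta_kS_{2m})^{1/2}\}.$$

It follows that $m^4/S_{2m}^3\le C(m^{-2}+\delta_k)$. The terms of (2.10) with $2m\le q<4m$ have sum at most $128m^4/S_{2m}^3$, and we sum this bound over $k$. The terms $q=0,1$ are bounded because $M_j^2\ge1/2$. QED.

## 3. Weights with prescribed bounds

The two theorems of this section are proved by one construction.

**THEOREM 3.1.** *Let $A_0\ge A_1\ge\dots>0$. The following are equivalent.*

(a) $\sum A_j^2=\infty$.

(b) *Some orthonormal basis of $L^2(\mathbb R)$ satisfies $M_j\le A_j$ for all $j$.*

(c) *The polynomial system of some weight is an orthonormal basis of $L^2(\mathbb R)$ and satisfies $M_j\le A_j$ for all $j$.*

**THEOREM 3.2.** *Let $0<A_0\le A_1\le\cdots$. There is a weight vanishing outside $[-1,1]$ with $\sup_jM_j/A_j<\infty$ if and only if $\sum A_j^{-6}<\infty$. The weight can then be taken even and positive almost everywhere on $[-1,1]$.*

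*Remark 3.1.* Thus a polynomial basis of $L^2(\mathbb R)$ satisfying (1.3) exists exactly when $\gamma\le1/2$. The weights in (1.5) reach only $\gamma<1/3$. On $[-1,1]$, the bound $M_j=O(j^{1/6}(\log j)^\lambda)$ is attainable exactly when $\lambda>1/6$.

*Remark 3.2.* For Theorem 3.1 we discretize the Airy equation $-u''-tu=xu$ on a half-line, with steps at most $A_j^2$. Divergence of the sum of the steps will give completeness. Three standard devices are used: a telescoping identity of the type in Dombrowski and Nevai [6], Prüfer variables (cf. Kiselev, Last and Simon [9]), and approximation by eventually constant recurrences (cf. Aptekarev and Geronimo [3]).

PROOF OF THEOREMS 3.1 AND 3.2. Necessity in Theorem 3.2 follows from (2.10), since $S_q\le C(q+1)A_q^2$. In Theorem 3.1, (c) trivially implies (b). If (b) holds, Parseval's identity for the indicator of $[0,\epsilon]$ gives $\epsilon\le\epsilon^2\sum A_j^2$ for every $\epsilon>0$, and (a) follows. It remains to construct the weights.

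*Step 1. The parameters.* We use nondecreasing sequences $U_k,V_k$, $k\ge0$, such that $2\le V_k\le U_k$ and $V_k/U_k$ is nonincreasing. Put

$$h_k=2(U_k+V_k)^{-1/2}\le1,\qquad m_k=(h_{k-1}+h_k)/2.$$

We require that

$$V_0=2,\qquad V_k-V_{k-1}=v_km_k,\qquad 1=v_0\ge v_1\ge v_2\ge\dots>0.\tag{3.1}$$

*Case I (Theorem 3.1).* Assume (a). Take

$$h_k=(A_k^{-2}+k+1)^{-1},\qquad v_k=1,\qquad U_k=4h_k^{-2}-V_k,$$

with $V_k$ given by (3.1). Since $1/h_k\ge1/h_{k-1}+1$, we have $V_k/V_{k-1}\le1+h_{k-1}\le h_{k-1}/h_k$. Hence $V_k/(U_k+V_k)=V_kh_k^2/4$ is nonincreasing and at most $1/2$. It follows that

$$U_k/U_{k-1}\ge(h_{k-1}/h_k)^2\ge1+h_k,\tag{3.2}$$

and all the requirements hold. Clearly $\sum h_k^2\le\pi^2/6$. Also $2^ih_{2^i}\ge\frac13\min(1,2^iA_{2^i}^2)$, so Cauchy's condensation test gives $\sum h_k=\infty$. Thus $V_k\to\infty$.

*Case II (Theorem 3.2).* Assume $\sum A_j^{-6}<\infty$. Take $v_k=(A_0/A_{k-1})^6$ for $k\ge1$, and $U_k=V_k$. Since $m_k$ is a decreasing function of $V_k$, equation (3.1) determines $V_k>V_{k-1}$ uniquely. The limit $V_\infty\le2+\sum v_k$ is finite.

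Let $\Omega=\bigcup_k(-V_k,U_k)$. This is $\mathbb R$ in Case I and $(-V_\infty,V_\infty)$ in Case II. Constants below are absolute in Case I and depend only on $V_\infty$ in Case II.

*Step 2. The polynomials.* For real $x$ put

$$\kappa_k=x+V_k,\qquad\tau_k=1-\frac{\kappa_kh_k^2}4=\frac{U_k-x}{U_k+V_k},\qquad\zeta_k=\kappa_k\tau_k.$$

Starting from $u_0=0$ and $P_0=1$, define

$$D_k=P_k-\tfrac12\kappa_kh_ku_k,\qquad u_{k+1}=u_k+h_kD_k,\qquad P_{k+1}=D_k-\tfrac12\kappa_kh_ku_{k+1}.\tag{3.3}$$

Then $D_k-D_{k-1}=-\frac12(\kappa_{k-1}h_{k-1}+\kappa_kh_k)u_k$. Consequently the polynomials

$$p_j=(-1)^j(m_{j+1}/m_1)^{1/2}\,u_{j+1}/h_0\tag{3.4}$$

satisfy (1.4) with

$$a_j=\frac1{h_j(m_jm_{j+1})^{1/2}},\qquad b_j=\frac{h_j(U_j-V_j)+h_{j+1}(U_{j+1}-V_{j+1})}{4m_{j+1}}.$$

In Case II all the $b_j$ vanish.

We can rewrite (3.3) as

$$u_{k+1}=(2\tau_k-1)u_k+h_kP_k,\qquad P_{k+1}=(2\tau_k-1)P_k-h_k\zeta_ku_k.\tag{3.5}$$

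Since $(2\tau_k-1)^2+h_k^2\zeta_k=1$, this map preserves the form $P^2+\zeta_ku^2$. Therefore

$$F_k:=P_k^2+\zeta_ku_k^2=1+\sum_{i=1}^k(\zeta_i-\zeta_{i-1})u_i^2.\tag{3.6}$$

The function $\zeta=(x+V)(U-x)/(U+V)$ has derivatives

$$\frac{\partial\zeta}{\partial U}=\Big(\frac{x+V}{U+V}\Big)^2,\qquad\frac{\partial\zeta}{\partial V}=\Big(\frac{U-x}{U+V}\Big)^2.$$

Increase first $U$ and then $V$, so that $V\le U$ throughout. This gives

$$\zeta_i-\zeta_{i-1}\ge\frac{v_im_i}4\quad(x\le0),\qquad\zeta_i-\zeta_{i-1}\ge\frac{x^2}4\Big(\frac1{U_{i-1}}-\frac1{U_i}\Big)\quad(x>0).\tag{3.7}$$

In particular $F_k$ is nondecreasing. For $-V_k<x<U_k$ put $Z_k=\zeta_k^{1/2}$ and $E_k=F_k/Z_k$.

In Steps 3 and 4 fix $x\in\Omega$, with $x\le0$ in Case II. Let $\nu=\nu(x)$ be the first index $k$ such that

$$\kappa_k\ge v_k^{2/3}\quad\text{and}\quad U_k\ge2x.$$

Such an index exists, and both inequalities persist for all $k\ge\nu$.

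*Step 3. We have $C^{-1}E_\nu\le E_k\le CE_\nu$ for all $k\ge\nu$.*

For $k\ge\nu$ write $\tau_k=(1-x/U_k)/(1+V_k/U_k)$. The numerator is monotone in $k$ with values in $[1/2,2]$, and the denominator is monotone with values in $[1,2]$. Thus $1/4\le\tau_k<1$, and the numbers $d_k=|\log(\tau_k/\tau_{k-1})|$, $k>\nu$, have bounded sum.

For $k>\nu$ put

$$\varepsilon_k=v_k\kappa_k^{-3/2},\qquad\sigma_k=m_k\kappa_k^{1/2},\qquad\lambda_k=\log(Z_k/Z_{k-1}).$$

The $\varepsilon_k$ are nonincreasing and at most one. Since $\kappa_k-\kappa_{k-1}\le v_k\le\kappa_{k-1}$, we have

$$\varepsilon_k\sigma_k=1-\kappa_{k-1}/\kappa_k\le\tfrac12,\qquad\sigma_k\le h_{k-1}(2\kappa_{k-1})^{1/2}\le\sqrt6.$$

Hence

$$\lambda_k=\tfrac12\varepsilon_k\sigma_k+O(\varepsilon_k^2\sigma_k+d_k).\tag{3.8}$$

The quantities $R_k=\varepsilon_k^2\sigma_k+\varepsilon_k\sigma_k^2+d_k$ have bounded sum. Indeed,

$$\sum_{k>\nu}\varepsilon_k^2\sigma_k=\sum_{k>\nu}v_k\kappa_k^{-5/2}(\kappa_k-\kappa_{k-1})\le v_\nu\kappa_\nu^{-3/2}\le1.$$

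Also $\sum\varepsilon_k\sigma_k^2=\sum m_k\kappa_k^{-1/2}(\kappa_k-\kappa_{k-1})$. This is at most $\sum m_k^2$ in Case I and at most $2V_\infty^{1/2}$ in Case II.

For $k\ge\nu$ define the angles $\vartheta_k$ and $\omega_k$ by

$$\vartheta_k=2\arcsin(h_k\kappa_k^{1/2}/2),\qquad Z_k^{-1/2}P_k+iZ_k^{1/2}u_k=E_k^{1/2}e^{i\omega_k}.$$

Then $\cos\vartheta_k=2\tau_k-1$ and $\sin\vartheta_k=h_kZ_k$. For $k>\nu$, (3.5) becomes

$$E_{k-1}^{1/2}e^{i(\omega_{k-1}+\vartheta_{k-1})}=E_k^{1/2}\big(e^{\lambda_k/2}\cos\omega_k+ie^{-\lambda_k/2}\sin\omega_k\big).$$

Comparing moduli and using (3.8), we get

$$\log(E_{k-1}/E_k)=\lambda_k\cos2\omega_k+O(\lambda_k^2)=\tfrac12\varepsilon_k\sigma_k\cos2\omega_k+O(R_k).\tag{3.9}$$

Comparing arguments gives $\omega_k=\omega_{k-1}+\vartheta_{k-1}+O(|\lambda_k|)$ modulo $2\pi$. Moreover $\vartheta_{k-1}+\vartheta_k=2\sigma_k+O(\sigma_k^2)$, because $h_{k-1},h_k\le2m_k$ and $1-\kappa_{k-1}/\kappa_k\le\sigma_k$. With $\chi_k=\sin(2\omega_k+\vartheta_k)$, Taylor's formula now gives

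$$\chi_k-\chi_{k-1}=2\sigma_k\cos2\omega_k+O(\sigma_k^2+|\lambda_k|).$$

Multiply by $\varepsilon_k$ and sum. The errors are $O(R_k)$. The partial sums of $\varepsilon_k(\chi_k-\chi_{k-1})$ are bounded, by summation by parts and the monotonicity of $\varepsilon_k$. Hence

$$\sup_N\Big|\sum_{k=\nu+1}^N\varepsilon_k\sigma_k\cos2\omega_k\Big|\le C.\tag{3.10}$$

Together with (3.9), this proves Step 3.

*Step 4. We have $u_k^2\le Cv_k^{-1/3}E_\nu$ for all $k\ge1$.*

For $k\ge\nu$ this follows from Step 3, since $u_k^2\le E_k/Z_k$ and $Z_k\ge\kappa_k^{1/2}/2\ge v_k^{1/3}/2$. Now let $1\le k<\nu$, and note that $F_\nu\le\kappa_\nu^{1/2}E_\nu$.

Suppose first that $x>0$, so that we are in Case I. Then $2\le U_k\le U_{\nu-1}<2x$. Therefore $h_k\ge x^{-1/2}$ and $\kappa_\nu\le x+U_{\nu-1}+1\le4x$. By (3.2) and (3.7),

$$\zeta_k-\zeta_{k-1}\ge\frac{x^2h_k}{4U_k}\ge\frac{x^{1/2}}8.$$

A single term of (3.6) then gives $u_k^2\le8x^{-1/2}F_\nu\le16E_\nu$.

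Suppose next that $x\le0$. Then $\kappa_{\nu-1}<v_{\nu-1}^{2/3}$, so $\kappa_\nu\le2v_k^{2/3}$ and

$$F_\nu\le\sqrt2\,v_k^{1/3}E_\nu.\tag{3.11}$$

We claim that $|D_i|\le L:=(2F_\nu)^{1/2}$ for all $i<\nu$. Let $i_0\le\nu$ be the first index with $\kappa_{i_0}\ge0$. For $i\ge i_0$ we have $\tau_i\ge1/2$, and so $(\kappa_ih_i/2)^2=\kappa_i(1-\tau_i)\le\zeta_i$. Thus $D_i^2\le2F_i$. For $i<i_0$, induction in (3.3) gives $u_i\ge0$ and $0<P_i\le D_i\le P_{i+1}$. Thus $D_i^2\le P_{i_0}^2\le F_{i_0}$, and the claim follows.

Let $u(t)$ be the piecewise linear function with value $u_i$ at $t_i=h_0+\dots+h_{i-1}$, $0\le i\le k$. It vanishes at zero and has Lipschitz constant at most $L$. Using this, then the convexity of $u^2$ on each segment, and finally (3.6) and (3.7), we get

$$\frac{|u_k|^3}{3L}\le\int_0^{t_k}u(t)^2\,dt\le\sum_{i=1}^km_iu_i^2\le\frac{4F_\nu}{v_k}.$$

Hence $u_k^2\le Cv_k^{-2/3}F_\nu$, and (3.11) completes Step 4.

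*Step 5. The weight.* We use the following classical formula (see Geronimo and Case [7]). Suppose that $a_j=a$ and $b_j=b$ for all large $j$. Then the orthogonality measure is absolutely continuous on $(b-2a,b+2a)$. For all large $j$, its density at $x=b-2a\cos\vartheta$, $0<\vartheta<\pi$, equals

$$\frac{\sin\vartheta}{\pi a\,(p_j^2+2p_jp_{j+1}\cos\vartheta+p_{j+1}^2)}.$$

Replace $(U_k,V_k)$ by $(U_N,V_N)$ for all $k\ge N$, and let $\mu_N$ be the orthogonality measure of the resulting recurrence. Its eventual coefficients are $a=h_N^{-2}$ and $b=(U_N-V_N)/2$. By (3.5), its solution satisfies

$$u_k^2-2(2\tau_N-1)u_ku_{k+1}+u_{k+1}^2=h_N^2F_N,\qquad k\ge N.$$

The formula and (3.4) therefore show that on $(-V_N,U_N)$ the measure $\mu_N$ has density

$$w_N=\frac{m_1h_0^2}{\pi E_N}.$$

Each moment of $\mu_N$ is constant for large $N$. Hence a subsequence converges weakly to a probability measure $\mu$ whose orthonormal polynomials are (3.4).

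Let $I$ be an open interval with compact closure in $\Omega$. The index $\nu(x)$ is bounded on $I$; in Case II we use it for $x\le0$ and extend the estimates by evenness. By Steps 3 and 4 there is an $N_0$ such that, on $I$, for all $N\ge N_0$ and all $j$,

$$C^{-1}w_{N_0}\le w_N\le Cw_{N_0},\qquad p_j^2w_N=\frac{m_{j+1}u_{j+1}^2}{\pi E_N}\le Cm_{j+1}v_{j+1}^{-1/3}.$$

The constant does not depend on $I$. These inequalities pass to the weak limit on testing against continuous functions with compact support in $I$. Thus $\mu$ has a density $w$ on $\Omega$, positive almost everywhere, and

$$p_j^2w\le Cm_{j+1}v_{j+1}^{-1/3}\quad\text{a.e. on }\Omega.\tag{3.12}$$

*Step 6. Conclusion in Case II.* For $x\le-V_\infty$ every $\kappa_k$ is negative, so (3.3) gives $u_k\ge h_0$ for $k\ge1$. By symmetry, all zeros of the $p_j$ lie in $\Omega$. Since the recurrence coefficients are bounded, $\mu$ is supported in the closure of $\Omega$. Also $\sum p_j(\pm V_\infty)^2=\infty$, so by Bessel's inequality there are no atoms at the endpoints.

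Thus $w$ is an even weight on $\Omega$, and (3.12) gives $M_j^2\le C(A_j/A_0)^2$. Rescaling $\Omega$ to $(-1,1)$ proves Theorem 3.2.

*Step 7. Conclusion in Case I.* Here $w>0$ almost everywhere on $\mathbb R$, and (3.12) gives $M_j^2\le Ch_j\le CA_j^2$.

To prove completeness take $x=0$, for which $\nu=0$ and $\varepsilon_k\sigma_k=m_k/V_k$. By Step 3 and the bound $Z_k\le V_k$,

$$m_ku_k^2=\frac{m_kE_k}{Z_k}\sin^2\omega_k\ge c\,\frac{m_k}{V_k}(1-\cos2\omega_k).$$

The series $\sum m_k/V_k=\sum(V_k-V_{k-1})/V_k$ diverges because $V_k\to\infty$. By (3.10) and (3.4), it follows that $\sum p_j(0)^2=\infty$.

For an indeterminate moment problem, $\sum|p_j(z)|^2$ converges at every $z$. For a determinate one, the polynomials are dense in $L^2(\mu)$ (see Akhiezer [2], Chapter 2, for both facts). Hence the polynomials are dense in $L^2(w)$. Since $w>0$ almost everywhere, $\{p_j\sqrt w\}$ is an orthonormal basis of $L^2(\mathbb R)$.

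Finally, replacing $w(x)$ by $C^{-1}w(x/C)$ divides every $M_j^2$ by $C$ and preserves completeness. This proves (c). QED.

## 4. Concluding remarks

(i) By Theorem 3.1, every exponent in the range $0\le\gamma<1/2$ considered in [1] is realized by a polynomial basis of $L^2(\mathbb R)$, and so is the endpoint. For a basis with $\gamma=1/2$ and a sequence with $\sum\alpha(k)<\infty$, (1.2) gives

$$\mathrm E\int(\hat f-f)^2dx\le\frac{C\log(q+2)}n+\sum_{j>q}\theta_j^2,\qquad\theta_j=\int f\phi_j\,dx.$$

The estimate is then consistent in integrated mean square for every square integrable $f$, provided $q\to\infty$ and $\log q=o(n)$. This does not make it more accurate than the Hermite estimate, since the bias also depends on the basis.

(ii) Theorem 2.2 bounds $S_q$, and so it limits what can be deduced from (1.2). It is not a lower bound on the variance itself. For independent observations and the Hermite basis, the integrated variance is $O(q^{1/2}/n)$ under a moment condition (Belomestny, Comte and Genon-Catalot [4]), whereas $S_q\asymp q^{5/6}$. Theorem 2.2 shows that no weight with Gaussian or lighter tails lowers the order $q^{5/6}$. For product bases $\phi_j(x_1)\phi_{j^*}(x_2)$ the uniform norms multiply. Hence, for such weights, neither exponent in the bivariate condition (1.10) of [1] can exceed $1/12$.

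(iii) The lower bounds concern sums over $j$, and no bound of the same order is asserted for each individual $M_j$. The weights constructed for Theorem 3.1 are asymmetric. I do not know whether they can always be taken even, nor what the best constant in (1.6) is.
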